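\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ClBAI}{\texttt{Cl-BAI}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Analysis of Best Arm Identification\\ for Clustered Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits best arm identification for $N$ agents, each facing an
unknown one of $M$ bandits with $K$ arms. The algorithm \emph{Clustering then
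Best Arm Identification} (\ClBAI) of \citet{yash2025} groups the agents using a
truncated run of successive elimination, and then solves one bandit per group.
We give a short, self-contained proof that \ClBAI{} is $\delta$-probably correct
($\delta$-PC) and meets its instance-dependent sample complexity bound. The
algorithm and all its parameters are unchanged. The original analysis of the
clustering phase uses three bad events and five claims. Ours uses one event:
every estimate is accurate to within $7/16$ of the elimination threshold, in
place of the customary $1/2$. On this event, the correctness of the clustering
is a deterministic calculation of a few lines.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-armed bandit (MAB), a learner finds out which of several actions is
best by trying them and observing noisy rewards \citep{lattimore2020}. In the
federated version (F-MAB), the trials are made by many agents who report to a
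central learner \citep{shi2021}. The agents need not agree on the best action.
When they fall into a few clusters, however, the learner can save samples by
finding the clusters first and leaving the hard comparisons to one member of
each.

The algorithm \ClBAI{} of \citet{yash2025} does exactly this. Every agent runs
successive elimination for a limited number of rounds. Two agents are then
linked if their estimates agree on every arm that either of them has kept. The
difficulty in the analysis is that some of these estimates are stale. An arm
kept by one agent may have been dropped early by the other, whose estimate of it
then rests on few samples. Such an estimate might split a cluster, or merge two
clusters.

The closest work to ours is the analysis in \citet{yash2025}, and we know of no
other proof of its guarantee. It starts from the event that all estimates in
round $r$ have error at most $\epsilon_r/2$, where $\epsilon_r$ is the
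elimination threshold. This event does not force a correct clustering
(Remark~\ref{rem:half}), so two more bad events have to be bounded. For
splitting, that proof takes the minimum of two tail bounds in each round, and
sums over early and late rounds separately. For merging, it multiplies two tail
bounds using an independence argument, and sums a series whose exponent varies
with the round. In this paper we show that neither computation is needed.

\subsection{Our Contributions}

\emph{Theoretical Guarantees:} We prove the correctness and the sample
complexity bound of \ClBAI{} (Theorems~\ref{thm:pc} and~\ref{thm:sc}). These are
Theorems~4.3 and~4.4 of \citet{yash2025}, called Theorems~1 and~2 in their
appendix. The only outside result we use is the tail bound for an average of
subGaussian variables.

\emph{Proof Technique:} The sample sizes of \ClBAI{} are already large enough for
the error bound $\frac7{16}\epsilon_r$ to hold throughout the first phase. This
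small gain over $\frac12\epsilon_r$ settles both problems. An arm dropped in
round $r$ must now have gap above $\epsilon_r/8$. Nearly optimal arms are
therefore never dropped early, and no cluster splits. Also, a dropped arm with
gap at least $\eta$ is reported at least $\frac9{16}\eta$ below the optimal mean,
however early it was dropped. This exceeds the linking threshold $\eta/2$, and
no clusters merge.

\emph{Scope:} \citet{yash2025} state several theorems. We take the guarantee for
\ClBAI{} as the main one, since it comes first and has by far the longest proof.
We do not reprove their results on \texttt{BAI-Cl} and \texttt{BAI-Cl++} or their
lower bound, which rest on separate arguments.

\section{Problem Setup}
\label{sec:setup}

There are $N$ agents, $M$ bandits and $K\ge2$ arms, and we write
$[n]=\{1,\dots,n\}$. Agent $i$ faces bandit $\cM(i)$, where the map
$\cM:[N]\to[M]$ is arbitrary and unknown. A pull of arm $k$ in bandit $m$ returns
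an independent $1$-subGaussian reward with unknown mean $\mu_{m,k}\in\mathbb R$.
The average $\bar X$ of $n$ such rewards satisfies
\begin{equation}
\label{eq:tail}
\PP\big(|\bar X-\mu_{m,k}|\ge t\big)\le 2e^{-nt^2/2}\qquad(t>0),
\end{equation}
see \citet[Corollary~5.5]{lattimore2020}.\footnote{As usual, $X$ is
$1$-subGaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for all
real $\lambda$. A footnote of \citet{yash2025} describes the property by the case
$n=1$ of \eqref{eq:tail}, but their proofs apply \eqref{eq:tail} for general $n$.
We need nothing about the reward laws beyond \eqref{eq:tail}.}

Bandit $m$ has a unique best arm $k_m^*$, with mean $\mu_m^*$. Put
$\Delta_{m,k}=\mu_m^*-\mu_{m,k}$ for $k\ne k_m^*$, and
$\Delta_{m,k_m^*}=\min_{k\ne k_m^*}\Delta_{m,k}$. The learner is given a number
$\eta>0$ for which the separation condition of \citet{yash2025} holds.

\begin{assumption}
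\label{ass:sep}
For all distinct $a,b\in[M]$, we have $\mu_{a,k_b^*}\le\mu_a^*-\eta$.
\end{assumption}

An algorithm chooses agents and arms adaptively, and on stopping it outputs an
arm $O_i$ for each agent $i$. It is \emph{$\delta$-PC} if, on every instance, the
probability that it stops with $O_i\ne k^*_{\cM(i)}$ for some $i$ is at most
$\delta$. Its \emph{sample complexity} is its total number of pulls. Logarithms
are natural unless a base is shown, and $\lesssim$ hides a universal constant.

\section{Related Work}
\label{sec:related}

\emph{Best arm identification:} Successive elimination is due to
\citet{evendar2002}, and versions that halve a tolerance in each round are
standard \citep{auer2010,lattimore2020}. Our Proposition~\ref{prop:se} and our
count of pulls are the usual arguments, with the confidence radius left as a
parameter. It is also a familiar fact that slack between the radius and the
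threshold gives a lower bound on the gap of an eliminated arm; see
\citet[Lemma~A.13]{deb2026} for a recent instance.

\emph{Clustered federated bandits:} \citet{hillel2013} and \citet{reddy2022} study
pure exploration by several agents under limits on communication. Clustering
users through the connected components of a similarity graph appears in
\citet{gentile2014}. Regret minimization for agents who share a few latent
bandits is studied by \citet{pal2023} and \citet{chawla2023}.

\emph{The original analysis of \ClBAI:} We keep three ideas from
\citet{yash2025}. Surviving arms are nearly optimal (their Claim~1). Two bandits
should be compared on the best arm of the one with the larger optimal mean
(their Claim~4). The elimination rule constrains the last estimate of a dropped
arm (their Claim~5). The exponent $3/4$ that appears below also occurs in their
bound on the probability of splitting. What is new here is to spend that
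exponent at the outset on a smaller radius, and to show that this one event
rules out both splitting and merging.

\section{The Algorithm: \ClBAI}
\label{sec:alg}

Algorithms~\ref{alg:clbai} and~\ref{alg:se} restate the scheme of
\citet{yash2025} with its original parameters. The first phase clusters the
agents, and the second finds one best arm per cluster. Note that $SE$ returns an
estimate for every arm. For an eliminated arm, this is the estimate from the
round in which it was eliminated.

\begin{algorithm}[ht]
\caption{\ClBAI$(\delta,\eta)$}
\label{alg:clbai}
\begin{algorithmic}[1]
\STATE $\gamma_1\leftarrow\big(\frac{\delta}{12NK}\big)^{4/3}$,\quad
       $\gamma_2\leftarrow\frac{\delta}{2M}$,\quad $R\leftarrow\log_2(17/\eta)$
\STATE \textbf{First phase:}
\STATE Each agent $i$ computes and reports $(S_i,\hat\mu^i)\leftarrow SE([K],\gamma_1,R)$
\STATE For each $i$ with $|S_i|=1$, let $O_i$ be the arm in $S_i$
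\STATE Form the graph $\cG$ on $U=\{i:|S_i|>1\}$ in which $i$ and $j$ are adjacent when
       $|\hat\mu^i_k-\hat\mu^j_k|\le\eta/2$ for all $k\in S_i\cup S_j$
\STATE \textbf{Second phase:}
\FOR{each connected component $C$ of $\cG$}
\STATE One agent $i\in C$ runs $SE(S_i,\gamma_2,\infty)$
\STATE For all $j\in C$, let $O_j$ be the arm that survives this run
\ENDFOR
\STATE \textbf{return} $(O_1,\dots,O_N)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$SE(\cA,\gamma,R)$}
\label{alg:se}
\begin{algorithmic}[1]
\STATE $\cA_0\leftarrow\cA$,\quad $r\leftarrow0$,\quad $\hat\mu\leftarrow0$
\WHILE{$|\cA_r|>1$ and $r<R$}
\STATE $r\leftarrow r+1$,\quad $\epsilon_r\leftarrow2^{-r}$,\quad
       $n_r\leftarrow\lceil 8\epsilon_r^{-2}\log(4|\cA|r^2/\gamma)\rceil$
\STATE For each $k\in\cA_{r-1}$, set $\hat\mu_k$ to the average of $n_r$ new pulls of $k$
\STATE $\cA_r\leftarrow\{k\in\cA_{r-1}:\hat\mu_k\ge\max_{l\in\cA_{r-1}}\hat\mu_l-\epsilon_r\}$
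\ENDWHILE
\STATE \textbf{return} $\cA_r,\hat\mu$
\end{algorithmic}
\end{algorithm}

The scheme presupposes $R>0$, that is, $\eta<17$. Otherwise the first phase draws
no samples and all agents receive the same arm. We keep this convention. It
excludes no instance, because Assumption~\ref{ass:sep} stays true when $\eta$ is
decreased. Both of the following results are proved in the Appendix.

\begin{theorem}
\label{thm:pc}
Let $\delta\in(0,1)$. Under Assumption~\ref{ass:sep}, with probability at least
$1-\delta$, \ClBAI{} stops and returns $O_i=k^*_{\cM(i)}$ for every $i\in[N]$. In
particular, it is $\delta$-PC.
\end{theorem}

For $x>0$, let $\bar x=\min\{x,1\}$ and
$h(x,L)=\bar x^{-2}\big(L+\log\log(e/\bar x)\big)$.

\begin{theorem}
\label{thm:sc}
In the setting of Theorem~\ref{thm:pc}, with probability at least $1-\delta$ the
numbers $T_1$ and $T_2$ of pulls in the two phases satisfy
\[
T_1\lesssim\sum_{i\in[N]}\sum_{k\in[K]}
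h\Big(\max\{\Delta_{\cM(i),k},\eta\},\,\log\frac{NK}{\delta}\Big),
\qquad
T_2\lesssim\sum_{m\in[M]}\sum_{k\in[K]}
h\Big(\Delta_{m,k},\,\log\frac{MK}{\delta}\Big).
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
\citet{yash2025} write $x^{-2}(L+\log\log(1/x))$ in place of $h(x,L)$. Since
$L\ge\log2$, the two agree within a factor of $2$ for $x\le1/e$, which is the
range where $\log\log(1/x)\ge0$. Their expression becomes negative as $x$
approaches $1$ and is undefined for $x\ge1$. The function $h$ is the usual
reading of it for such large gaps.
\end{remark}

\begin{remark}[Why the radius $\epsilon_r/2$ is not enough]
\label{rem:half}
Let $\eta<1/2$, and let two agents face a bandit with means $(0,-g,-g)$, where
$0<g\le2^{-\lceil R\rceil}$. Suppose all their estimates are exact, except that
the second agent has errors $(\frac14,\frac14,-\frac14)$ in round $1$. Every error
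is at most $\epsilon_r/2$. Yet the first agent keeps all three arms, while the
second drops arm $3$ in round $1$ and keeps the other two. Their reports on arm
$3$ differ by $\frac14>\eta/2$, so they are not adjacent.
\end{remark}

\appendix
\section{Appendix}

\subsection{Guarantees for Successive Elimination}

Fix a run of $SE(\cA,\gamma,R)$ with $\gamma\in(0,1)$, and drop the index of its
bandit. Write $g_k=\mu^*-\mu_k$, so that $g_{k^*}=0$. Call the run
\emph{$c$-accurate} if, in each round $r$ that it performs, every arm $k$ pulled
in that round has $|\hat\mu_k-\mu_k|\le c\epsilon_r$.

Whether $k$ is pulled in round $r$ is decided before the round starts, and the
samples of that round are new. Hence \eqref{eq:tail} and a union bound over arms
and rounds give
\begin{equation}
\label{eq:union}
\PP(\text{the run is not $c$-accurate})
\le 2|\cA|\sum_{r\ge1}\Big(\frac{\gamma}{4|\cA|r^2}\Big)^{4c^2}
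\le
\begin{cases}
\gamma & \text{if } c=\frac12,\\[2pt]
6|\cA|\gamma^{3/4} & \text{if } c=\frac7{16}.
\end{cases}
\end{equation}
The first case uses $\sum_r r^{-2}\le2$. The second uses
$4c^2=\frac{49}{64}>\frac34$ and $\sum_r r^{-3/2}\le3$.

\begin{proposition}
\label{prop:se}
Suppose the run is $c$-accurate with $c\le\frac12$, and $k^*\in\cA$.
\begin{enumerate}
\item[(a)] If arm $k$ is eliminated in round $r$, then
$\hat\mu_k<\mu^*-(1-c)\epsilon_r$ and $g_k>(1-2c)\epsilon_r$. In particular, $k^*$
is never eliminated.
\item[(b)] If arm $k$ survives round $r$, then $g_k\le2\epsilon_r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) No estimate made in round $r$ exceeds $\mu^*+c\epsilon_r$. An eliminated arm
therefore has
$\mu_k-c\epsilon_r\le\hat\mu_k<\mu^*+c\epsilon_r-\epsilon_r$.

(b) By (a), arm $k^*$ is pulled in round $r$. A surviving arm therefore has
$\mu_k+c\epsilon_r\ge\hat\mu_k\ge\hat\mu_{k^*}-\epsilon_r\ge\mu^*-c\epsilon_r-\epsilon_r$.
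\end{proof}

\subsection{Proof of Theorem~\ref{thm:pc}}

\begin{proposition}
\label{prop:cluster}
Suppose all runs of the first phase are $\frac7{16}$-accurate. Then two agents
$i,j\in U$ are adjacent in $\cG$ if and only if $\cM(i)=\cM(j)$.
\end{proposition}

\begin{proof}
An agent in $U$ has completed all $\lceil R\rceil$ rounds, so its last threshold
is $\epsilon:=2^{-\lceil R\rceil}\le\eta/17$. Each arm it has kept is estimated to
within $\epsilon/2$, and has $g_k\le2\epsilon$ by Proposition~\ref{prop:se}(b).

\emph{Same bandit.} Take $k\in S_i\cup S_j$, say $k\in S_i$, and let $r$ be the
last round in which agent $j$ pulled $k$. If $k\in S_j$, then
$\epsilon_r=\epsilon$. If not, Proposition~\ref{prop:se}(a) gives
$\epsilon_r/8<g_k\le2\epsilon$. In both cases $\epsilon_r\le16\epsilon$, so
\[
|\hat\mu^i_k-\hat\mu^j_k|\le\frac{\epsilon}{2}+\frac{\epsilon_r}{2}
\le\frac{17\epsilon}{2}\le\frac\eta2 .
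\]

\emph{Different bandits.} Let $a=\cM(i)$ and $b=\cM(j)$, with the agents named so
that $\mu_a^*\le\mu_b^*$. Take $k=k_b^*$. Agent $j$ keeps this arm, so $k\in S_j$ and
\[
\hat\mu^j_k\ge\mu_b^*-\frac\epsilon2\ge\mu_a^*-\frac{\eta}{34}.
\]
By Assumption~\ref{ass:sep}, $\mu_a^*-\mu_{a,k}\ge\eta>2\epsilon$, so agent $i$
eliminates $k$ in some round $r$. Proposition~\ref{prop:se}(a) and accuracy give,
respectively,
\[
\hat\mu^i_k<\mu_a^*-\tfrac9{16}\epsilon_r
\qquad\text{and}\qquad
\hat\mu^i_k\le\mu_a^*-\eta+\tfrac7{16}\epsilon_r .
\]
Use the first bound if $\epsilon_r\ge\eta$, and the second otherwise. Either way
$\hat\mu^i_k\le\mu_a^*-\frac9{16}\eta$. Hence
$\hat\mu^j_k-\hat\mu^i_k\ge\big(\frac9{16}-\frac1{34}\big)\eta>\eta/2$.
\end{proof}

Let $E_1$ be the event that all runs of the first phase are
$\frac7{16}$-accurate. By \eqref{eq:union},
\[
\PP(E_1^c)\le6NK\gamma_1^{3/4}=\delta/2 .
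\]
On $E_1$, each $S_i$ contains $k^*_{\cM(i)}$ by Proposition~\ref{prop:se}(a), so
the agents outside $U$ receive the correct arm. By
Proposition~\ref{prop:cluster}, the components of $\cG$ are exactly the nonempty
sets $U\cap\cM^{-1}(m)$. The second phase thus makes at most one run per bandit.

Let $E_2$ be the event that all runs of the second phase are $\frac12$-accurate.
Applying \eqref{eq:union} conditionally on the first phase gives
$\PP(E_1\cap E_2^c)\le M\gamma_2=\delta/2$. So $\PP(E_1\cap E_2)\ge1-\delta$. On
this event, Proposition~\ref{prop:se} shows that each run of the second phase
keeps its best arm, and that no other arm $k$ survives a round with
$2\epsilon_r<g_k$. The run therefore stops with the best arm, which is correct
for its whole component. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

We work on the same event $E_1\cap E_2$. Fix a run with parameter $\gamma$ on
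bandit $m$, fix an arm $k$ that it pulls, and let $r$ be the last round in which
it does so. Put $x=\max\{\Delta_{m,k},\eta\}$ for a run of the first phase, and
$x=\Delta_{m,k}$ for a run of the second. We first show that
\begin{equation}
\label{eq:last}
2^r\le34/\bar x .
\end{equation}
This is clear if $r=1$. If $r\ge2$, then $k$ and at least one other arm survived
round $r-1$. Apply Proposition~\ref{prop:se}(b) to $k$ if $k\ne k_m^*$, and to the
other arm if $k=k_m^*$. This gives $\Delta_{m,k}\le4\cdot2^{-r}$. In the first
phase we also have $r-1<R$, that is, $\eta<34\cdot2^{-r}$. This proves
\eqref{eq:last}.

By \eqref{eq:last}, $r\le6\log(e/\bar x)$. The number of pulls of $k$ in this run
is therefore
\[
\sum_{s=1}^r n_s\le\sum_{s=1}^r 9\cdot4^s\log\frac{4Kr^2}{\gamma}
\le12\cdot4^r\log\frac{4Kr^2}{\gamma}
\lesssim h\Big(x,\log\frac K\gamma\Big).
\]
Since $K\ge2$, we have $\log(K/\gamma_1)\lesssim\log(NK/\delta)$ and
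$\log(K/\gamma_2)\lesssim\log(MK/\delta)$. The first phase makes one run per
agent, and the second makes at most one run per bandit. Summing over runs and
arms gives the bounds on $T_1$ and $T_2$. \qed

\end{document}
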